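\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\V}{{\cal V}}
\newcommand{\I}{{\cal I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Proof}{\noindent\textbf{\textit{Proof:}} }

\begin{document}
\begin{frontmatter}

\title{Mean End-to-End Delay of Independent Nodes in Series: A Kingman Bound and the Worst-Case Effect of Node Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network service envelope does not depend on the order of the nodes, but the delay does. This paper determines by how much, for $H$ FIFO nodes in series with unlimited buffers whose service times are mutually independent, identically distributed at each node, and of finite variance. A new service envelope extends Kingman's bound on the mean waiting time under renewal arrivals to the whole path. The cost is a factor ${\cal O}(\sqrt{\log H})$, which cannot be improved. For periodic or Poisson arrivals, bottleneck load $\rho$ and sufficiently large $H$, the largest possible ratio between the mean delays of two orders of the same nodes is $\Theta(\sqrt{\log H}/(1-\rho))$. It is $\Theta(\sqrt{\log H})$ if the mean service times are equal. For identical nodes and the same arrivals, the mean delay is determined up to absolute constants for every load and every $H$. It grows linearly in $H$ if and only if the service time $X$ satisfies $\int_0^\infty x^{1/3}P\{X>x\}^{2/3}dx<\infty$. The same condition characterizes linear growth in planar last passage percolation with non-negative i.i.d.\ weights.
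\end{abstract}

\begin{keyword}
Stochastic Network Calculus \sep Network Service Envelope \sep Queues in Series \sep Last Passage Percolation
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Traffic in a data network crosses many nodes, while performance models are usually available for one node at a time. Network calculus closes this gap by combining the service envelopes of the nodes into a network service envelope. In the deterministic theory this yields delay bounds that are linear in the number $H$ of nodes \cite{boudec}, and a central question of the stochastic theory is when linearity survives. For exponentially bounded traffic and arbitrary dependence, a bound of order $H\log H$ was obtained in \cite{ciucu} and shown to be attained in \cite{burchard}. With independence and exponential moments the bounds are linear \cite{fidler}; refined tail bounds are given in \cite{mehri}. Angrishi and Killat \cite{angrishi} proposed to place the envelope directly on the random service process of a node and, for independent nodes, to convolve both the envelopes and the error functions.\footnote{The concatenation step in \cite{angrishi} applies a bound for a supremum over one endpoint of an interval to a supremum over both. Nothing below relies on that step.} Their formulation puts two convolutions side by side. The convolution of the service processes depends on the order of the nodes, whereas that of the envelopes does not. The accuracy of any such calculus is therefore limited by how much the order can matter.

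Order is a classical subject in queueing theory. It is irrelevant if all service times are constant \cite{friedman} or all are exponential \cite{weber}. Optimal orders are known in special cases \cite{tembe}, and approximations and simulations show that the effect can be substantial, particularly at a heavily loaded bottleneck \cite{whitt,suresh}. Even for identical nodes, linear scaling is delicate without exponential moments. It is governed by last passage percolation \cite{glynn,baccelli}, where $\int P\{X>x\}^{1/2}dx<\infty$ is sufficient for linear growth and $E[X^2]<\infty$ is necessary \cite{martin}. Ganguly, Ginsburg and Nam \cite{ganguly} showed that a finite second moment is not sufficient. For inverse-square tails on an $n\times n$ grid they obtained the lower bound $n(\log n)^{3/4}$, up to a factor $\log\log n$. We are not aware of an earlier sharp bound on the effect of order for general distributions, or of an exact criterion for linear growth.

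In this paper we settle both questions for nodes with independent service times. We show that Kingman's single-node bound \cite{kingman} holds for a whole path once the service variances are added and multiplied by ${\cal O}(\sqrt{\log H})$. For periodic or Poisson arrivals and large $H$, we find the worst-case effect of order on the mean delay up to absolute constants, jointly in $H$ and the load. For identical nodes we find the mean delay itself up to absolute constants. The main tool is a network service envelope built by induction on the size of the service times. The usual calculus of moment generating functions uses one parameter $\theta$ throughout. Here $\theta$ is halved each time larger service times are admitted.

Section \ref{sec:snc} introduces the model, the envelope and the delay bounds. Section \ref{sec:scale} proves matching lower bounds and derives the results on order and scaling. Examples follow in Section \ref{sec:ex} and conclusions in Section \ref{sec:conc}. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

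\section{Statistical Network Calculus for Independent Nodes}
\label{sec:snc}

In this section we describe the service of a path, construct an envelope for it, and derive delay bounds. We measure service by the time needed for a given set of packets, so the relevant convolution is the max-plus one.

\begin{definition}
For functions $f(i,j)$ and $g(i,j)$ of integers $i\le j$, let
\[
f\otimes g(i,j)=\max_{i\le k\le j}\{f(i,k)+g(k,j)\}.
\]
\end{definition}

Packets $i\in\mathbb Z$ traverse single-server FIFO nodes $h=1,\dots,H$ with unlimited buffers. Packet $i$ needs time $X_{h,i}\ge0$ at node $h$. All these times are independent. Their law depends only on $h$ and has mean $m_h$ and finite variance $\sigma_h^2$. We drop the index $i$ when only the law matters. The arrival times $A_i$ are independent of the service times and have i.i.d.\ increments with mean $a$ and finite variance $\sigma_A^2$. We write
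\[
m=\max_h m_h,\quad \rho=\frac ma,\quad \delta=a-m,\quad M=\sum_h m_h,\quad \Delta=\frac1\delta\sum_h\sigma_h^2,
\]
and assume $0<\rho<1$.

The service process of node $h$ is $S_h(i,j)=X_{h,i}+\dots+X_{h,j}$. Its departure times are $D_{h,j}=\sup_{i\le j}\{D_{h-1,i}+S_h(i,j)\}$, where $D_{0,j}=A_j$. The network service process $S=S_1\otimes\cdots\otimes S_H$ is therefore
\begin{equation}
S(i,j)=\max_{i=i_0\le i_1\le\dots\le i_H=j}\ \sum_{h=1}^H\ \sum_{l=i_{h-1}}^{i_h}X_{h,l},
\label{eq:S}
\end{equation}
and the stationary end-to-end delay is
\begin{equation}
W=\sup_{t\ge0}\{S(-t,0)-(A_0-A_{-t})\}.
\label{eq:W}
\end{equation}
We call the set of sites $(h,l)$ in one of the sums in (\ref{eq:S}) a \emph{staircase}. For any real array $Z$, let $S^Z$ denote (\ref{eq:S}) with $Z$ in place of $X$. Then $S^{Y+Z}\le S^Y+S^Z$. By an \emph{array} we always mean one with independent entries whose law depends only on $h$.

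We use three classical facts \cite{kingman,asmussen} about $U=\sup_{n\ge0}(\xi_1+\dots+\xi_n)$, where the $\xi_i$ are i.i.d.
\begin{itemize}
\item[(F1)] If $\theta>0$ and $Ee^{2\theta\xi}\le1$, then $P\{U>x\}\le e^{-2\theta x}$, and hence $Ee^{\theta U}\le2$.
\item[(F2)] If $E\xi=-\gamma<0$ and $\Var\,\xi<\infty$, then $I=\max\{-(U+\xi_0),0\}$ has mean $\gamma$, and $EU=(E\xi^2-EI^2)/(2\gamma)\le\Var\,\xi/(2\gamma)$.
\item[(F3)] A single node with Poisson arrivals of rate $1/a$ and service time $X$, where $EX<a$, has mean waiting time $EX^2/(2(a-EX))$.
\end{itemize}

For a non-increasing function $\mu\ge0$ and $b\ge0$, define
\begin{equation}
\V(\mu;b)=\Big(\int_0^b x^{1/3}\mu(x)^{2/3}\,dx\Big)^{3/2}.
\label{eq:V}
\end{equation}
This quantity has the dimension of a variance, and $\V(\mu;2b)\le4\V(\mu;b)$. The following theorem gives an envelope for the service process, in the spirit of \cite{angrishi}. The bound $b$ on the service times affects only the error function.

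\begin{theorem}
\label{thm:env}
Let $Z$ be an array with values in $[0,b]$ and $EZ_h\le z$ for all $h$. Put $\mu(x)=\sum_hP\{Z_h>x\}$, $\V=\V(\mu;b)$ and
\[
{\cal S}(t)=7zt+22\sum_hEZ_h+55\sqrt{t\V}.
\]
Then, for every integer $t\ge0$,
\begin{equation}
E\exp\frac{S^Z(-t,0)-{\cal S}(t)}{2b}\le1.
\label{eq:env}
\end{equation}
In particular, $P\{S^Z(-t,0)>{\cal S}(t)+x\}\le e^{-x/(2b)}$. Moreover, for every $\eta>0$,
\begin{equation}
E\sup_{t\ge0}\{S^Z(-t,0)-(7z+\eta)t\}\le22\sum_hEZ_h+\frac{1500\V}{\eta}+4b.
\label{eq:path}
\end{equation}
\end{theorem}

\Proof
Round each positive entry up to a power of two, obtaining $\hat Z\le2Z$. Fix an integer $k_0$, and for $k\ge k_0$ let $Z^k=\hat Z\,{\bf 1}\{2^{k_0}<\hat Z\le2^k\}$.

Consider a set $J$ of consecutive nodes and a range of $t+1$ consecutive packets. A \emph{selection} picks some nodes of $J$ and, for each of them, an interval $[i'_h,i''_h]$ in the range, with $i''_h\le i'_g$ whenever $h<g$. Its value is
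\[
\sum_{h\text{ picked}}\Big(\sum_{l=i'_h}^{i''_h}Z^k_{h,l}-7z\,(i''_h-i'_h)\Big).
\]
Let $G_k(t,J)\ge0$ be the largest value. It increases with the range, and its law does not depend on the position of the range. Put
\begin{gather*}
u_j(J)=4e\sum_{h\in J}P\{\hat Z_h=2^j\},\qquad
\kappa_k(J)=\sum_{k_0<j\le k}2^ju_j(J),\\
\nu_k(J)=\Big(3\sum_{k_0<j\le k}\big(4^ju_j(J)\big)^{2/3}\Big)^{3/2}.
\end{gather*}
The function $\kappa_k$ is additive in $J$. The function $\nu_k$ is superadditive, by the reverse Minkowski inequality with exponent $2/3$. We claim that for all $t$ and $J$,
\begin{equation}
Ee^{\theta G_k(t,J)}\le\exp\Big\{\theta\kappa_k(J)+2\theta\sqrt{t\,\nu_k(J)}\Big\},\qquad 0<\theta\le2^{-k}.
\label{eq:ind}
\end{equation}

For $k=k_0$ both sides equal one. Assume the claim for $k-1$. By Jensen's inequality it suffices to treat $\theta=2^{-k}$.

In an optimal selection, let $h_1<\dots<h_N$ be the nodes whose interval contains an entry equal to $2^k$. Choose one such packet $i_l$ at each $h_l$, so that $i_1\le\dots\le i_N$. The interval at $h_l$ contributes at most $2^k+U^-+U^+$, where
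\[
U^\pm=\sup_{n\ge0}\sum_{j=1}^n\big(Z^k_{h_l,\,i_l\pm j}-7z\big).
\]
Convexity gives $Ee^{2\theta Z^k_h}\le1+(e^2-1)\theta EZ_h^k\le e^{14\theta z}$. Thus, for a fixed site $(h_l,i_l)$, (F1) gives $Ee^{\theta U^\pm}\le2$. The two suprema and the entry at the site are independent.

The chosen nodes cut the rest of $J$ into sets $J_0,\dots,J_N$. The chosen packets cut the range into pieces of lengths $t_0+\dots+t_N=t$. The intervals at the nodes of $J_l$ lie in the $l$-th piece and contain no entry $2^k$, so they contribute at most $G_{k-1}(t_l,J_l)$. For fixed sites all these contributions involve different nodes and are independent.

Write $u=u_k(J)$, $v=\theta^2\nu_{k-1}(J)$ and $v_l=\theta^2\nu_{k-1}(J_l)$, so that $\sum_lv_l\le v$. Summing over all choices of sites yields
\begin{equation}
Ee^{\theta G_k(t,J)}\le e^{\theta\kappa_{k-1}(J)}\sum_{\substack{N\ge0\\h_1<\dots<h_N}}\ \prod_{l=1}^Nu_k(\{h_l\})\sum_{t_0+\dots+t_N=t}\ \prod_{l=0}^Ne^{2\sqrt{t_lv_l}}.
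\label{eq:sum}
\end{equation}
Fix $\alpha,\epsilon>0$. The function $s\mapsto e^{2\sqrt{sv_l}-\alpha s}$ is unimodal with maximum $e^{v_l/\alpha}$. Its sum over the non-negative integers is at most its maximum plus its integral. Substituting $y=\sqrt{\alpha s}$ in the integral gives
\begin{align}
\sum_{s\ge0}e^{2\sqrt{sv_l}-\alpha s}
&\le e^{v_l/\alpha}\Big(1+\frac{1+2\sqrt{\pi v_l/\alpha}}{\alpha}\Big)\nonumber\\
&\le e^{(1+\epsilon)v_l/\alpha}\Big(1+\frac{1+2\epsilon^{-1/2}}{\alpha}\Big),
\label{eq:kernel}
\end{align}
where the second step uses $2\sqrt x\le\epsilon^{-1/2}e^{\epsilon x}$.

Insert $1=e^{\alpha t}\prod_le^{-\alpha t_l}$ in (\ref{eq:sum}). Bound the factor with $l=N$ by its maximum, and sum the other $N$ factors freely using (\ref{eq:kernel}). The remaining sum over sets of nodes has the form $\prod_h(1+x_h)\le e^{\sum_hx_h}$. We obtain
\[
\log Ee^{\theta G_k(t,J)}\le\theta\kappa_{k-1}(J)+u+\alpha t+\frac{v+u+\epsilon v+2u\epsilon^{-1/2}}{\alpha}.
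\]
The infimum of the last numerator over $\epsilon$ is $v+3u^{2/3}v^{1/3}+u$. By convexity and superadditivity of $x^{3/2}$, this is at most
\[
(v^{2/3}+2u^{2/3})^{3/2}+u\le(v^{2/3}+3u^{2/3})^{3/2}=\theta^2\nu_k(J).
\]
Also $\theta\kappa_{k-1}(J)+u=\theta\kappa_k(J)$. Taking the infimum over $\alpha$ proves (\ref{eq:ind}).

Now take all nodes, the range $[-t,0]$, the integer $k$ with $b\le2^k<2b$, and $\theta=1/(2b)$. Let $k_0\to-\infty$, and call the increasing limit $G(t)$. Every staircase is a selection, so $S^Z(-t,0)\le7zt+G(t)$. We have $\kappa_k\le8e\sum_hEZ_h$. Further, $u_j\le4e\,\mu(x)$ for $x\le2^{j-1}$, and the integral of $x^{1/3}$ over $[2^{j-2},2^{j-1}]$ exceeds $0.179\cdot2^{4j/3}$. Hence $\nu_k\le4e(3/0.179)^{3/2}\V\le750\V$, which proves (\ref{eq:env}).

For (\ref{eq:path}), put $\ell=4b/\eta$. If $(j-1)\ell\le t\le j\ell$, then $G(t)-\eta t\le G(\lfloor j\ell\rfloor)-4b(j-1)$. Since $2\sqrt{750\,t\V}\le\eta t/2+1500\V/\eta$, equation (\ref{eq:ind}) gives
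\[
Ee^{\theta\sup_t\{G(t)-\eta t\}}\le e^{\theta(22\sum_hEZ_h+1500\V/\eta)}\sum_{j\ge1}e^{2-j}.
\]
The last sum is below $e^2$, and Jensen's inequality completes the proof. $\blacksquare$

\medskip
The envelope loses a factor seven in rate. We therefore apply it only to the tails of the service times, whose means are small compared with $\delta$. The next lemma does this and treats the remaining parts.

\begin{lemma}
\label{lem:cent}
Let $Y$ be an array with mean zero and variances $\sigma_h^2$, and let $\delta>0$ be arbitrary. Put $\Delta=\sum_h\sigma_h^2/\delta$ and
\[
\mu(x)=\sum_hP\{Y_h>\sigma_h^2/\delta+x\},\qquad
\Gamma=\sup_{t\ge0}\{S^Y(-t,0)-\tfrac34\delta t\}.
\]
Then
\begin{equation}
E\Gamma\le C\sqrt{\log 2H}\;\Delta.
\label{eq:gen}
\end{equation}
If all variances are equal, then also
\begin{equation}
E\Gamma\le C\Big(\sum_hEY_h^++\Delta+\frac{\V(\mu;\Delta)}{\delta}\Big).
\label{eq:eq}
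\end{equation}
\end{lemma}

\Proof
Nodes of zero variance contribute nothing, and we may assume $\Delta>0$. Let $s_h=14\sigma_h^2/\delta$ and $Z_h=(Y_h-s_h)^+$. Since $(y-s)^+\le y^2/(4s)$, we have $EZ_h\le\delta/56$. Write
\[
Y_h=\min\{Y_h,s_h\}+\min\{Z_h,2\Delta\}+(Z_h-2\Delta)^+.
\]
Then $\Gamma\le\Gamma_1+\Gamma_2+\Gamma_3$, where the three terms are defined like $\Gamma$ from the three parts, each with rate $\delta/4$.

\emph{Step 1: the small part.} Let $Y'_h=\min\{Y_h,s_h\}$ and
\[
Q_{h,i}=\sup_{i'\le i}\Big\{\sum_{l=i'}^iY'_{h,l}-\frac\delta8(i-i')\Big\}.
\]
Then $\Gamma_1$ is at most the supremum of $\sum_hQ_{h,i_h}-\delta t/8$ over $-t\le i_1\le\dots\le i_H\le0$. Let class $j$ consist of the $H_j$ nodes with $2^{j-1}<s_h\le2^j$, and let $\pi_j$ be their share of the total variance. We charge $\pi_j\delta t/8$ to class $j$ and maximize for each non-empty class separately.

Fix a class and put $s=2^j$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $Ee^{Y'_h/s}\le e^{\delta/(14s)}$. Hence $Ee^{Q_{h,i}/(2s)}\le2e^{1/2}$ by (F1). Moreover, $Q_{h,i+1}\ge Q_{h,i}+Y'_{h,i+1}-\delta/8$ and $EY'_h\ge-\delta/56$, so $Q_{h,i}+i\delta/4$ is a submartingale in $i$.

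Divide the packets $0,-1,-2,\dots$ into blocks $q=0,1,\dots$ of length $\lceil s/\delta\rceil$. Let $Q^*_{h,q}$ be the maximum of $Q_{h,i}$ over block $q$. Doob's $L^2$ inequality gives
\[
Ee^{Q^*_{h,q}/(2s)}\le4\,e^{1/8}\cdot2e^{1/2}<15.
\]
The blocks $q_h$ containing the $i_h$ form a monotone sequence, and $\delta t\ge s\max_hq_h$. We sum over the $H_j$ increments of this sequence and use the independence of the nodes. The exponential moment of the supremum for class $j$, at parameter $1/(2s)$, is then at most
\[
\Big(\frac{15}{1-e^{-\pi_j/16}}\Big)^{H_j}\le\Big(\frac{255}{\pi_j}\Big)^{H_j}.
\]
Since $sH_j\le28\pi_j\Delta$, Jensen's inequality yields
\[
E\Gamma_1\le56\Delta\sum_j\pi_j\log\frac{255}{\pi_j}\le C\Delta\sum_j\sqrt{\pi_j}.
\]

\emph{Step 2: the other two parts.} Equation (\ref{eq:path}) bounds $E\Gamma_2$, with $b=2\Delta$, $z=\delta/56$ and $\eta=\delta/8$. The functional appearing there is at most $4\V(\mu;\Delta)$.

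For $\Gamma_3$ let $T_i=\sum_h(Z_{h,i}-2\Delta)^+$. Then $ET_i\le\min\{\delta/8,\sum_hEY_h^+\}$ and $\Var\,T_i\le\delta\Delta$. A staircase collects at most $T_{-t}+\dots+T_0$, so (F2) gives $E\Gamma_3\le\sum_hEY_h^++4\Delta$. Altogether,
\begin{equation}
E\Gamma\le C\Big(\sum_hEY_h^++\Delta\sum_j\sqrt{\pi_j}+\frac{\V(\mu;\Delta)}\delta\Big).
\label{eq:three}
\end{equation}
With equal variances there is one class, and (\ref{eq:eq}) follows.

\emph{Step 3: only ${\cal O}(\log 2H)$ scales matter.} We have $\pi_j\le H2^j/(14\Delta)$, and $\pi_j=0$ when $2^j\ge28\Delta$. The classes with $H2^j\le14\Delta$ contribute a bounded geometric series to $\sum_j\sqrt{\pi_j}$. There are at most $\log_2H+2$ others. By the Cauchy--Schwarz inequality, $\sum_j\sqrt{\pi_j}\le C\sqrt{\log2H}$.

Next, $\mu(x)\le H\delta/(4x)$ by Markov's inequality, and $\int_0^\infty x\mu(x)dx\le\delta\Delta$. Use the first bound below $\Delta/H$, and the second with H\"older's inequality above it. This gives
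\[
\int_0^\Delta(x\mu(x))^{2/3}x^{-1/3}dx\le(\delta\Delta)^{2/3}\big(1+(\log H)^{1/3}\big).
\]
Therefore (\ref{eq:three}) implies
\begin{equation}
E\Gamma\le C\Big(\sum_h\sigma_h+\sqrt{\log2H}\,\Delta\Big)\le C\big(\delta H+\sqrt{\log2H}\,\Delta\big).
\label{eq:weak}
\end{equation}

\emph{Step 4: removing the term $\delta H$.} Let $\epsilon=\delta/24$ and call a node quiet if $\sigma_h\le\epsilon$. Cut each maximal run of quiet nodes into groups from left to right, closing a group as soon as its total variance reaches $\epsilon^2$ or the run ends. Every other node is a group by itself. Of two consecutive groups at least one has variance $\epsilon^2$ or more. The number of groups is thus $H'\le1+2\delta\Delta/\epsilon^2$.

For a quiet group and a packet $i$, let $R_i$ be twice the largest absolute partial sum of the $Y_{h,i}$ along the group. Any consecutive nodes of the group contribute at most $R_i$ at packet $i$. By Doob's inequality, $ER_i^2$ is at most $16$ times the variance of the group. In particular, $ER_i\le\sqrt{32}\,\epsilon\le\delta/4$.

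Replace each quiet group by one node with entries $R_i-ER_i$, and call the new array $\tilde Y$. Then
\[
S^Y(-t,0)\le S^{\tilde Y}(-t,0)+\tfrac14\delta(t+H').
\]
Applying (\ref{eq:weak}) to $\tilde Y$, with $\delta/2$ in place of $\delta$, gives $E\Gamma\le C(\delta H'+\sqrt{\log2H}\,\Delta)$. If $\delta\Delta\ge\epsilon^2$, then $\delta H'\le C\Delta$ and (\ref{eq:gen}) follows.

Otherwise all nodes form one quiet group. For $t\ge1$ we then have
\[
S^Y(-t,0)-\tfrac34\delta t\le S^Y(0,0)+\sum_{i=-t}^0\big(R_i-\tfrac38\delta\big).
\]
Since $ES^Y(0,0)=0$, (F2) gives $E\Gamma\le4ER_0^2/\delta\le64\Delta$. $\blacksquare$

\medskip
We now state the delay bounds. To treat the two standard arrival processes together, put $\chi=0$ for periodic arrivals and $\chi=m^2/\delta$ for Poisson arrivals.

\begin{theorem}
\label{thm:king}
The following bounds hold for every order of the nodes.
\begin{enumerate}
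\item Upper bound:
\begin{equation}
EW\le\sum_hm_h+\frac{2\sigma_A^2+C\sqrt{\log2H}\,\sum_h\sigma_h^2}{a-\max_hm_h}.
\label{eq:king}
\end{equation}
\item Lower bound:
\begin{equation}
EW\ge\frac12\sum_h\Big(m_h+\frac{\sigma_h^2}{a-m_h}\Big).
\label{eq:low}
\end{equation}
\item Periodic or Poisson arrivals: with $\Gamma$ defined from $Y_h=X_h-m_h$,
\begin{equation}
\chi/2\le EW\le E\Gamma+C(M+\Delta+\chi).
\label{eq:chi}
\end{equation}
\end{enumerate}
\end{theorem}

\Proof
Let $B=\sup_{t\ge0}\{(a-\delta/4)t-(A_0-A_{-t})\}$. By (F2), $EB\le2\sigma_A^2/\delta$. Since $S(-t,0)\le M+mt+S^Y(-t,0)$, we have
\begin{equation}
W\le M+\Gamma+B.
\label{eq:split}
\end{equation}
Together with (\ref{eq:gen}), this proves (\ref{eq:king}).

The lower bound uses the classical fact that regular arrivals minimize the mean delay \cite{hajek}. The delays are stationary and integrable, so $E[D_{h-1,0}-D_{h-1,-t}]=at$. These arrival times are independent of the service times at node $h$. The time spent at that node is
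\[
\sup_{t\ge0}\{S_h(-t,0)-(D_{h-1,0}-D_{h-1,-t})\}.
\]
By Jensen's inequality, its mean is at least $m_h+EU$, where $\xi=X_h-a$. In (F2) we have $\gamma=a-m_h$ and $I\le a$, so $EI^2\le a\gamma$. Thus $EU\ge\sigma_h^2/(2\gamma)-m_h/2$. Summing over $h$ proves (\ref{eq:low}).

For periodic arrivals $B=0$, and (\ref{eq:chi}) is immediate. For Poisson arrivals, Jensen's inequality over the service times shows that $EW$ is at least the mean waiting time at one node with constant service time $m$. By (F3) this is $\chi/2$. Also $EB\le2a^2/\delta\le4\chi+4\delta$, which proves the upper bound if $\delta\le2M$.

If $\delta>2M$, then $M<a/2$. The delay $W$ is at most the delay at a single node with service times $\sum_hX_{h,i}$, so (F3) gives $EW\le2M+\Delta$. This suffices, because $E\Gamma\ge ES^Y(0,0)=0$. $\blacksquare$

\section{Scaling of End-to-End Delay}
\label{sec:scale}

In this section we show that the factor $\sqrt{\log H}$ and the functional (\ref{eq:V}) describe actual delays. We first construct a staircase that collects large service times of many sizes at once. Refining a curve inside thin strips, one scale after another, is the idea behind the lower bound in \cite{ganguly}. The resulting exponent $3/4$ is also familiar from matching problems \cite{leighton}. The version below allows arbitrary intensities and loses only a constant factor.

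\begin{lemma}
\label{lem:low}
Consider a grid of $r$ rows and $n$ columns. For each integer $k$ with $2^k\le b$, let each site carry a mark of weight $2^k$ with probability $1-e^{-q_k}$, all independently, where $0\le q_k\le1$. Let $G$ be the largest total weight of a sequence of marks with strictly increasing rows and non-decreasing columns. Then
\begin{equation}
400\,EG\ge\sqrt{nr}\,\Big(\sum_k(4^kq_k)^{2/3}\Big)^{3/4}-2b-3n\sum_k2^kq_k.
\label{eq:marks}
\end{equation}
Consequently, if $Z$ is a non-negative i.i.d.\ array on $H$ nodes and $\mu(x)=HP\{Z>x\}$, then for every $b>0$,
\begin{equation}
400\,ES^Z(1,n)\ge\sqrt{n\V(\mu;b)/3}-2b-3nEZ.
\label{eq:iid}
\end{equation}
\end{lemma}

\Proof
Identify the grid with the unit square, with row coordinate $y$ and column coordinate $x$. Generate the marks by independent Poisson processes of intensities $\Lambda_k=nrq_k$. Let $\Sigma=\sum_k(4^kq_k)^{2/3}$, which we may assume positive. For $q_k>0$ put
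\[
N_k=\sqrt{\Lambda_k}\,\big((4^kq_k)^{2/3}/\Sigma\big)^{1/4}.
\]
Then $\sum_k2^kN_k=\sqrt{nr}\,\Sigma^{3/4}$ and $\sum_k(N_k^2/\Lambda_k)^2=1$.

Discard the scales with $N_k<1$, which lowers $\sum_k2^kN_k$ by at most $2b$. Discard those with $N_k>r/3$. For these $N_k\le3N_k^2/r\le3nq_k$, so the loss is at most $3n\sum_k2^kq_k$. Round the remaining $N_k$ down to powers of four, and among scales with the same rounded value keep only the largest $k$. These last two operations lose a factor of at most eight. It now suffices to collect, on average, $N_k/50$ marks of each retained scale.

We process the scales in increasing order of $N_k$. We maintain a non-decreasing, piecewise linear curve $x=f(y)$ through all points chosen so far, starting from $f(y)=y$. At scale $k$, divide the $y$-axis into $N_k$ equal cells. Call a cell \emph{free} if it contains no chosen point and $f$ is linear on it with slope at least $1/2$.

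Put $\epsilon_k=N_k^2/(12\Lambda_k)$. In each free cell look for a point of scale $k$ with $y$ in the middle third and $|x-f(y)|\le\epsilon_k/N_k$. If there is one, choose one, and add to $f$ the tent function supported on the cell that makes $f$ pass through it. The slopes of the tent are at most $3\epsilon_k\le1/4$ in absolute value. Thus $f$ remains non-decreasing, and the region searched lies in the square. Given the earlier scales, the search succeeds with probability $1-e^{-1/18}$.

The derivative of each tent has integral zero and is supported where the current $f'$ is constant. By orthogonality, at every stage
\[
\int_0^1(f'-1)^2dy\le9\sum_k\epsilon_k^2\le\frac1{16}.
\]
Hence $f'<1/2$ on a set of measure at most $1/4$. The partitions are nested, so $f$ is linear on every cell without a chosen point. At most $N_k/3$ points were chosen at earlier scales. Therefore at least $5N_k/12$ cells are free, and on average more than $N_k/50$ points are chosen. Any two chosen points differ in $y$ by at least $1/(3\max_kN_k)\ge1/r$, so they lie in different rows. This proves (\ref{eq:marks}).

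For (\ref{eq:iid}), take $r=H$ and $q_k=P\{2^k<\min\{Z,b\}\le2^{k+1}\}$. By the union bound, the largest mark at a site is stochastically smaller than $Z$. Hence $ES^Z(1,n)\ge EG$. Also $\sum_k2^kq_k\le EZ$. Finally, subadditivity of $x^{2/3}$ gives
\[
\int_0^bx^{1/3}P\{Z>x\}^{2/3}dx\le\sum_kq_k^{2/3}\int_0^{2^{k+1}}x^{1/3}dx\le2\Sigma,
\]
so $H\Sigma^{3/2}\ge\V(\mu;b)/3$. $\blacksquare$

\medskip
We can now determine the effect of order. Fix either periodic or Poisson arrivals. Let $R(H,\rho)$ be the supremum, over all sets of $H$ nodes with bottleneck load $\rho$, of the ratio of $EW$ in the worst order to $EW$ in the best order. Let $R_=(H,\rho)$ be the same supremum over nodes with equal mean service times.

\begin{theorem}
\label{thm:order}
For periodic or Poisson arrivals and every $\rho\in(0,1)$, there is $H_0(\rho)$ such that for $H\ge H_0(\rho)$,
\begin{equation}
R(H,\rho)\asymp\frac{\sqrt{\log2H}}{1-\rho},\qquad R_=(H,\rho)\asymp\sqrt{\log2H}.
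\label{eq:order}
\end{equation}
The upper bounds hold for all $H$. At no load can $\sqrt{\log2H}$ in (\ref{eq:king}) be replaced by a function of smaller order.
\end{theorem}

\Proof
By (\ref{eq:gen}) and (\ref{eq:chi}), every order has
\[
EW\le C(M+\sqrt{\log2H}\,\Delta+\chi).
\]
Since $a-m_h\le\delta/(1-\rho)$, equations (\ref{eq:low}) and (\ref{eq:chi}) show that every order has
\[
EW\ge c(M+(1-\rho)\Delta+\chi).
\]
With equal means the factor $1-\rho$ is absent. This proves the upper bounds.

For the lower bounds let $a=1$, so that $\delta=1-\rho$, and let $H$ be large. Put
\[
K=\lfloor\tfrac14\log_2H\rfloor,\qquad r=\lfloor(H-1)/(K+1)\rfloor,\qquad b=\sqrt H.
\]
For each $k=K+1,\dots,2K$ take $r$ nodes of type $k$. At such a node let $Z=2^k$ with probability $4^{-k}$, and $Z=0$ otherwise. In the first example the service time is $Z$, and we put $s=1$. In the second it is $Z+\rho-2^{-k}$, and we put $s=\delta$. The remaining nodes, at least $r+1$ of them, have constant service time $\rho$. For large $H$ both examples have bottleneck load $\rho$, and the second has equal means.

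\emph{An interleaved order.} Form $r$ rounds, each consisting of a constant node followed by one node of every type. Put the remaining constant nodes at the end. Regard the rounds as the rows in Lemma \ref{lem:low}, with $q_k=4^{-k}$. The non-zero values of $Z$ dominate the marks. A staircase can visit any admissible sequence of marks while changing packets only at constant nodes. Hence $ES(1,n)\ge\rho n+EG$, and by (\ref{eq:W}) and (\ref{eq:marks}),
\[
EW\ge\frac{\sqrt{nr}\,K^{3/4}-2\sqrt H-3n2^{-K}}{400}-\delta n.
\]
Take $n=\lceil rK^{3/2}/(10^4\delta)^2\rceil$. For large $H$ we have $3\cdot2^{-K}\le\delta$, and therefore
\begin{equation}
EW\ge c\,H\sqrt{\log H}/\delta.
\label{eq:bad}
\end{equation}
Since $M\le H$ and $\sum_h\sigma_h^2\le H$, this proves the assertion about (\ref{eq:king}).

\emph{A sorted order.} Put all constant nodes first, followed by the $K$ types in blocks. Let $S^{(k)}$ be the process $S^Z$ of block $k$. With $B$ as in (\ref{eq:split}), both examples satisfy
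\[
W\le H+B+\sup\sum_k\Big(S^{(k)}(i_{k-1},i_k)-\tfrac34s\,(i_k-i_{k-1})\Big),
\]
where the supremum is over $i_K\le\dots\le i_{2K}=0$. For one block, Theorem \ref{thm:env} applies with $z=2^{-K}$ and $\V\le r$. For large $H$ its envelope is at most $st/2+Cr/s$. Use (\ref{eq:env}) for the independent blocks, sum over the $K$ increments $i_k-i_{k-1}$, and apply Jensen's inequality. This gives
\[
EW\le H+\frac2\delta+\frac{CKr}s+2bK\log\Big(1+\frac{8b}s\Big)\le\frac{CH}s
\]
for large $H$. Dividing (\ref{eq:bad}) by this bound proves both lower bounds in (\ref{eq:order}). $\blacksquare$

\medskip
A bound on the mean delay that ignores order must cover the interleaved order. It therefore overestimates the sorted order by at least the factor in (\ref{eq:order}). Up to a constant, the bound $C(M+\sqrt{\log2H}\,\Delta+\chi)$ never loses more than this.

For identical nodes the upper and lower estimates agree for each individual distribution.

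\begin{theorem}
\label{thm:ident}
Let all nodes have service times distributed as $X$, with mean $m$ and finite variance $\sigma^2$. For periodic or Poisson arrivals, every $\rho\in(0,1)$ and every $H$,
\begin{equation}
EW\asymp\chi+Hm+\frac H\delta\Bigg[\sigma^2+\Big(\int_0^{H\sigma^2/\delta}x^{1/3}P\Big\{X>m+\frac{\sigma^2}\delta+x\Big\}^{2/3}dx\Big)^{3/2}\Bigg].
\label{eq:ident}
\end{equation}
\end{theorem}

\Proof
Let $Z=(X-m-\sigma^2/\delta)^+$, $\mu(x)=HP\{Z>x\}$ and $\V=\V(\mu;\Delta)$. The right side of (\ref{eq:ident}) is $\chi+M+\Delta+\V/\delta$. The upper bound follows from (\ref{eq:eq}) and (\ref{eq:chi}), because $E(X-m)^+\le m$.

By Theorem \ref{thm:king}, $EW\ge c(\chi+M+\Delta)$. It remains to account for $\V/\delta$. Markov's inequality gives $\mu(x)\le M/x$, and so $\V\le2M\Delta$. If $\V\le(10^4\delta)^2$, then $\V/\delta\le10^4\sqrt\V\le C(M+\Delta)$ and we are done. Assume therefore that $\V>(10^4\delta)^2$.

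Let $y_+=E[X-m\mid Z>0]$ and $y_-=E[m-X\mid Z=0]$. The conditional mean of $X-m$ given whether $Z>0$ is a centered variable with values $y_+$ and $-y_-$. Its variance is $y_+y_-\le\sigma^2$. Since $y_+\ge\sigma^2/\delta$, we get $y_-\le\delta$. Consequently,
\[
E[X\mid Z]\ge(m-\delta)^++Z.
\]
Evaluate $X$ along a staircase that is optimal for $Z$ and is chosen as a function of $Z$. This gives $ES(1,n)\ge n(m-\delta)+ES^Z(1,n)$. Now use (\ref{eq:W}) and (\ref{eq:iid}) with $b=\Delta$, noting that $EZ\le\delta/4$:
\[
EW\ge\frac{\sqrt{n\V}}{700}-\Delta-3\delta n.
\]
The choice $n=\lceil\V/(10^4\delta)^2\rceil$ yields $EW\ge c\V/\delta-\Delta$. Since also $EW\ge\Delta/2$, the proof is complete. $\blacksquare$

\medskip
Finally we characterize linear scaling. In the next theorem the variance of $X$ may be infinite. Let $L_n$ denote $S(1,n)$ for $n$ identical nodes, which is the last passage time across an $n\times n$ grid. By superadditivity, $g=\lim_nEL_n/n$ exists in $[0,\infty]$.

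\begin{theorem}
\label{thm:lin}
Let all nodes have service times distributed as $X\ge0$, with finite mean $m$, and put
\[
\I=\int_0^\infty x^{1/3}P\{X>x\}^{2/3}dx.
\]
Then $g\asymp\I^{3/4}$. In particular, $g$ is finite if and only if $\I$ is finite. For renewal arrivals with finite variance and $\rho<1$, we have $EW={\cal O}(H)$ if $\I<\infty$, and $W/H\to\infty$ in probability if $\I=\infty$.
\end{theorem}

\Proof
Let $\I_b$ be the integral up to $b$. Apply (\ref{eq:env}) and Jensen's inequality to $\min\{X,b\}$, and bound the excess over $b$ by its sum over all sites. Together with (\ref{eq:iid}), this gives
\begin{equation}
\frac{n\I_b^{3/4}/\sqrt3-2b-3mn}{400}\le EL_n\le29mn+55n\I_b^{3/4}+n^2E(X-b)^+.
\label{eq:lpp}
\end{equation}
By monotonicity of the tail, $x^2P\{X>x\}\le(4\I/3)^{3/2}$. It follows that $EX^2\le C\I^{3/2}$ and $m\le C\I^{3/4}$. Letting $b\to\infty$ on the right of (\ref{eq:lpp}) gives $g\le C\I^{3/4}$. On the left, let $n\to\infty$ and then $b\to\infty$. Since $g\ge m$, we obtain $g\ge c\I^{3/4}$.

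If $\I<\infty$, the variance is finite and the functional in (\ref{eq:eq}) is at most $H\I^{3/2}$. Then (\ref{eq:split}) gives $EW={\cal O}(H)$.

If $\I=\infty$, note that $L_H$ dominates a sum of $\lfloor H/n\rfloor$ independent copies of $L_n$, for every $n$. By the law of large numbers, $L_H/H\to\infty$ in probability. Taking $t=H-1$ in (\ref{eq:W}) gives the same conclusion for $W/H$. $\blacksquare$

\section{Examples}
\label{sec:ex}

We illustrate the results with identical nodes whose service times satisfy
\[
P\{X>x\}=x^{-2}(\log x)^{-\beta}\qquad\text{for large }x.
\]
The variance is finite exactly when $\beta>1$. In that case each node in isolation has a finite mean delay, and adding these delays would predict linear growth. The sufficient condition in \cite{martin} requires $\beta>2$. For periodic or Poisson arrivals at a fixed load, Theorem \ref{thm:ident} gives the following orders of growth, with constants depending on the law and the load.
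\begin{center}
\begin{tabular}{c|c}
Tail parameter & Mean end-to-end delay\\ \hline
$\beta>3/2$ & $H$\\
$\beta=3/2$ & $H(\log\log H)^{3/2}$\\
$1<\beta<3/2$ & $H(\log H)^{3/2-\beta}$
\end{tabular}
\end{center}
As $\beta$ decreases to one, the exponent of the logarithm approaches the value $1/2$ allowed by (\ref{eq:king}).

The case $\beta=0$ is the critical model of \cite{ganguly}. Here $\I_n$ is of order $\log n$ and $n^2E(X-n)^+={\cal O}(n)$. Equation (\ref{eq:lpp}) with $b=n$ shows that $EL_n$ is exactly of order $n(\log n)^{3/4}$.

Lastly, fix any law with $\sigma>0$ and $\I<\infty$, and let the load tend to one. The integral in (\ref{eq:ident}) is at most the part of $\I$ beyond $\sigma^2/\delta$, which tends to zero. Thus for all loads close enough to one, $EW\asymp\chi+H(m+\sigma^2/\delta)$ uniformly in $H$. In this regime two moments do determine the delay up to a constant.

\section{Conclusion}
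\label{sec:conc}

We constructed a network service envelope for nodes with independent, per-node i.i.d.\ service times and used it to extend Kingman's bound to a path, with the optimal factor $\sqrt{\log H}$. For finite variances, periodic or Poisson arrivals and long paths, the worst-case effect of node order on the mean delay is of order $\sqrt{\log H}/(1-\rho)$, and of order $\sqrt{\log H}$ for equal means. For identical nodes we obtained the mean delay up to absolute constants and an exact criterion for linear scaling. The constants are large and have not been optimized. The results do not cover correlated service times, such as those caused by Markov modulated cross traffic. They also leave open a two-sided formula for a given order of non-identical nodes.

\begin{thebibliography}{99}

\bibitem{boudec}
J.-Y. Le Boudec, P. Thiran, Network Calculus, Springer, 2001.

\bibitem{ciucu}
F. Ciucu, A. Burchard, J. Liebeherr, Scaling properties of statistical end-to-end bounds in the network calculus, IEEE Transactions on Information Theory 52 (2006) 2300--2312.

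\bibitem{burchard}
A. Burchard, J. Liebeherr, F. Ciucu, On superlinear scaling of network delays, IEEE/ACM Transactions on Networking 19 (2011) 1043--1056.

\bibitem{fidler}
M. Fidler, An end-to-end probabilistic network calculus with moment generating functions, in: Proceedings of IWQoS, 2006.

\bibitem{mehri}
F. Ciucu, S. Mehri, Poly-exp bounds in tandem queues, arXiv:2304.10162, 2023.

\bibitem{angrishi}
K. Angrishi, U. Killat, Probabilistic performance analysis of networks using an improved network service envelope approach, arXiv:1108.5428, 2011.

\bibitem{friedman}
H. D. Friedman, Reduction methods for tandem queuing systems, Operations Research 13 (1965) 121--131.

\bibitem{weber}
R. R. Weber, The interchangeability of $\cdot$/M/1 queues in series, Journal of Applied Probability 16 (1979) 690--695.

\bibitem{tembe}
S. V. Tembe, R. W. Wolff, The optimal order of service in tandem queues, Operations Research 22 (1974) 824--832.

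\bibitem{whitt}
W. Whitt, The best order for queues in series, Management Science 31 (1985) 475--487.

\bibitem{suresh}
S. Suresh, W. Whitt, The heavy-traffic bottleneck phenomenon in open queueing networks, Operations Research Letters 9 (1990) 355--362.

\bibitem{glynn}
P. W. Glynn, W. Whitt, Departures from many queues in series, Annals of Applied Probability 1 (1991) 546--572.

\bibitem{baccelli}
F. Baccelli, A. Borovkov, J. Mairesse, Asymptotic results on infinite tandem queueing networks, Probability Theory and Related Fields 118 (2000) 365--405.

\bibitem{martin}
J. B. Martin, Limiting shape for directed percolation models, Annals of Probability 32 (2004) 2908--2937.

\bibitem{ganguly}
S. Ganguly, V. Ginsburg, K. Nam, Last passage percolation in hierarchical environments, arXiv:2411.08018, 2024.

\bibitem{kingman}
J. F. C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962) 315--324.

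\bibitem{asmussen}
S. Asmussen, Applied Probability and Queues, 2nd edition, Springer, 2003.

\bibitem{hajek}
B. Hajek, The proof of a folk theorem on queuing delay with applications to routing in networks, Journal of the ACM 30 (1983) 834--851.

\bibitem{leighton}
T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989) 161--187.

\end{thebibliography}
\end{document}
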